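# Which Disturbances Characterize Outer γ-Convexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phu and An proved that a lower semi-continuous function on a compact interval is outer γ-convex if and only if, after any linear functional is added, each γ-minimizer is a global minimizer. We show that this fails in every dimension greater than one, and we determine which disturbances can replace the linear ones. Consider a class of continuous convex functions on a Banach space with the Radon–Nikodým property, closed under positive multiples and under adding continuous affine functions. It gives such a characterization, for all γ > 0 and all lower semi-continuous functions bounded from below on bounded closed convex domains, if and only if its level sets form arbitrarily thin "needles" around every segment. In dimension $n$, maxima of $n$ affine functions suffice on compact convex domains and maxima of $n+1$ suffice on closed convex domains. Both numbers are optimal. We also describe all real functions on a closed convex subset of a Banach space whose γ-infimizers remain global under every convex Lipschitz disturbance. Completeness cannot be omitted from this description.

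## 1. Introduction

Convex functions owe much of their role in optimization to the property

$$(M)\qquad \text{each local minimizer is a global minimizer,}$$

which survives the addition of any continuous linear functional. Phu and An [7] called a function *absolutely stable* with respect to a property that survives all such additions. They showed that a lower semi-continuous function on a compact interval is absolutely stable with respect to $(M)$ only if it is convex. In [8] they introduced outer γ-convex functions, for which Jensen's inequality is required only along a chain of points with steps at most γ, and studied the properties

$$(M_\gamma)\qquad \text{each γ-minimizer is a global minimizer,}$$

$$(I_\gamma)\qquad \text{each γ-infimizer is a global infimizer.}$$

On any normed space, outer γ-convex functions keep both properties under every convex disturbance. The converse was proved in [8, Propositions 4.4 and 4.5] for compact intervals. There, absolute stability with respect to $(M_\gamma)$ forces a lower semi-continuous function to be outer γ-convex. For a function bounded from below, absolute stability with respect to $(I_\gamma)$ forces the same for its lower semi-continuous hull.

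Outer γ-convexity was developed further in [1, 6], but we know of no version of this converse for domains of higher dimension. Some convexity criteria based on disturbances do hold in several variables. They rest on other hypotheses, such as quasiconvexity of the disturbed functions [4] or uniqueness and related properties of their global minimizers [2, 11]. On the other hand, Young [12] showed that a criterion based on local supports holds on the line and fails in higher dimensions.

The converse in [8] fails there too. On every convex body of dimension at least two and diameter greater than γ, there is a smooth absolutely stable function that is not outer γ-convex (Proposition 3.6). We therefore ask: which classes of convex disturbances characterize outer γ-convexity?

The answer involves a condition on level sets, the existence of *needles* (Sec. 2). In spaces with the Radon–Nikodým property, this condition is necessary and sufficient for both results of [8] to hold for all γ > 0 and all bounded closed convex domains, for functions bounded from below (Theorem 3.4). The same is true in any Banach space for classes closed under adding positive multiples of distances to points. In dimension $n$, maxima of $k$ affine functions have needles exactly when $k\ge n$. The results of [8] are the case $k=n=1$.

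In Sec. 4 the domain is any closed convex subset of a Banach space, and the function is subject to no assumption. We find all functions that keep $(I_\gamma)$ under convex Lipschitz disturbances or, in dimension $n$, under maxima of $n+1$ affine functions (Theorem 4.1). The Lipschitz statement holds only in complete spaces (Proposition 4.3).

## 2. Disturbance Classes and Needles

Throughout, $X\neq\{0\}$ is a real normed space, $D\subseteq X$ is nonempty and convex, and $\gamma>0$. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $x_\lambda:=(1-\lambda)x_0+\lambda x_1$. Affine functions on $X$ are always continuous.

A function $f:D\to\mathbb R$ is *outer γ-convex* if for all $x_0,x_1\in D$ there are $0=\lambda_0\le\dots\le\lambda_k=1$ such that, for all admissible $i$,

$$(\lambda_{i+1}-\lambda_i)\|x_0-x_1\|\le\gamma,\qquad f(x_{\lambda_i})\le(1-\lambda_i)f(x_0)+\lambda_i f(x_1).$$

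Put $\operatorname{lsc}f(x):=\liminf_{y\to x}f(y)$, where $y=x$ is allowed. A point $x^*\in D$ is a *γ-minimizer* if $f(x^*)\le f$ on $D\cap B(x^*,\gamma+\varepsilon)$ for some $\varepsilon>0$. It is a *γ-infimizer* if $\operatorname{lsc}f(x^*)\le f$ on such a set, and a *global infimizer* if $\operatorname{lsc}f(x^*)\le f$ on $D$.

We use three results of [8].

**(R1)** (Propositions 3.1 and 4.2.) If $f$ is outer γ-convex and $g$ is convex, then $f+g$ has $(M_\gamma)$ and $(I_\gamma)$.

**(R2)** (Proposition 3.3.) A lower semi-continuous $f:D\to\mathbb R$ fails to be outer γ-convex if and only if there are $x_0,x_1\in D$ with $\|x_0-x_1\|>\gamma$ and
$$f(x_\lambda)>(1-\lambda)f(x_0)+\lambda f(x_1)\quad\text{for all }\lambda\in\,]0,1[.$$

**(R3)** (Proposition 4.1.) The γ-infimizers and global infimizers of $f$ are, respectively, the γ-minimizers and global minimizers of $\operatorname{lsc}f$. Hence, for continuous $g$, the function $f+g$ has $(I_\gamma)$ if and only if $\operatorname{lsc}f+g$ has $(M_\gamma)$.

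**Definition 2.1.** *A disturbance class is a nonempty set $\mathcal G$ of continuous convex functions $X\to\mathbb R$ such that $cg+\ell\in\mathcal G$ whenever $g\in\mathcal G$, $c>0$ and $\ell$ is affine. A function $f:D\to\mathbb R$ is $\mathcal G$-stable with respect to a property if $f+g$ has this property on $D$ for every $g\in\mathcal G$.*

Two examples are the class $\mathcal G_{\rm Lip}$ of convex Lipschitz functions and the class $\mathcal P_k$ of maxima of at most $k$ affine functions. For the properties considered here, absolute stability is $\mathcal P_1$-stability.

Given $a\ne b$ in $X$, let $L$ be the line through them and put

$$d:=\|b-a\|,\qquad m:=\tfrac12(a+b),\qquad u:=(b-a)/d.$$

Choose $\varphi\in X^*$ with $\|\varphi\|=\varphi(u)=1$, and let $H:=\ker\varphi$. Each $x\in X$ can be written as $x=m+t(x)u+h(x)$, where $t(x):=\varphi(x-m)$ and $h(x)\in H$. Since $h(x)=x-y-\varphi(x-y)u$ for every $y\in L$, we have

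$$\operatorname{dist}(x,L)\le\|h(x)\|\le2\operatorname{dist}(x,L).\tag{2.1}$$

Finally, let $S_\delta:=\{m+h:h\in H,\ \|h\|=\delta\}$.

**Definition 2.2.** *A disturbance class $\mathcal G$ has needles along $[a,b]$ if, for every bounded set $A\subset X$ and every $\delta>0$, there is $g\in\mathcal G$ such that*

$$g(a)<0,\quad g(b)<0,\quad\text{and}\quad \operatorname{dist}(x,L)<\delta\ \text{ for all }x\in A\text{ with }g(x)<0.$$

*It has needles if this holds for all $a\ne b$.*

The definition restricts only the shape of one level set. Convexity turns this restriction into a growth estimate.

**Proposition 2.1.** *The following are equivalent.*

(i) *$\mathcal G$ has needles along $[a,b]$.*

(ii) *For arbitrarily small $\delta>0$ there is $g\in\mathcal G$ with $g(a)+g(b)<0$ and $g\ge0$ on $S_\delta$.*

(iii) *For all $K,\eta>0$ and every bounded set $A$, there is $g\in\mathcal G$ with $g(a)\le0$, $g(b)\le0$ and $g\ge K\operatorname{dist}(\cdot,L)-\eta$ on $A$.*

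*Proof.* By (2.1), points of $S_\delta$ have distance at least $\delta/2$ from $L$. So (i) implies (ii). If $g$ satisfies (iii) with $K=2/\delta$ and $\eta=1$, then $g-1$ satisfies Definition 2.2. So (iii) implies (i).

Now let $g$ and $\delta$ be as in (ii). Adding a multiple of $t$ does not change $g$ on $m+H$, so we may assume $g(a)=g(b)<0$. Put

$$\mu:=-\inf\{g(m+h):h\in H,\ \|h\|\le\delta\}.$$

Then $\mu>0$ because $g(m)<0$, and $\mu<\infty$ because $g$ has an affine minorant. Choose $h_0\in H$ with $\|h_0\|<\delta$ and $g(m+h_0)\le-\mu/2$.

If $h\in H$ and $\|h\|>\delta$, there is $\theta\in\,]0,1[$ with $\|h_0+\theta(h-h_0)\|=\delta$. Then

$$\theta(\|h\|-\delta)\le2\delta\qquad\text{and}\qquad 0\le-(1-\theta)\mu/2+\theta g(m+h).$$

These inequalities give $g(m+h)\ge\mu\big(\|h\|/(4\delta)-3/4\big)$. For $\|h\|\le\delta$ we have $g(m+h)\ge-\mu$. Thus

$$g(m+h)\ge\mu\Big(\frac{\|h\|}{4\delta}-2\Big)\quad\text{for all }h\in H.\tag{2.2}$$

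For arbitrary $x\in X$, put $\theta:=d/(d+2|t(x)|)$. Let $e:=a$ if $t(x)\ge0$, and $e:=b$ otherwise. Then $\theta x+(1-\theta)e=m+\theta h(x)$, so $\theta g(x)\ge g(m+\theta h(x))$. By (2.1) and (2.2),

$$\frac{\sqrt\delta}{\mu}\,g(x)\ge\frac{\operatorname{dist}(x,L)}{4\sqrt\delta}-2\sqrt\delta\Big(1+\frac{2|t(x)|}{d}\Big).$$

For small $\delta$, the function $(\sqrt\delta/\mu)g$ therefore satisfies (iii). ∎

**Proposition 2.2.**

(a) *$\mathcal G_{\rm Lip}$ has needles.*

(b) *$\mathcal P_k$ has needles if and only if $k\ge\dim X$.*

(c) *In a Hilbert space, the continuous convex quadratic polynomials have needles, and so do the functions $c\|\cdot-z\|+\ell$, where $c>0$, $z\in X$ and $\ell$ is affine. The functions $c\|\cdot-z\|^2+\ell$ do not have needles if $\dim X\ge2$.*

*Proof.* (a) Use $g=K\operatorname{dist}(\cdot,L)$ in Proposition 2.1(iii).

(b) Let $\dim X=n\le k$. Take coordinate functionals $\psi_1,\dots,\psi_{n-1}$ on $H$ and put $\psi_n:=-\sum_{i<n}\psi_i$. Their maximum is positive on $H\setminus\{0\}$, so after a common rescaling

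$$\max_{1\le i\le n}\psi_i(h)\ge\|h\|\quad\text{for all }h\in H.\tag{2.3}$$

Then $g(x)=K\max_i\psi_i(h(x))$ satisfies Proposition 2.1(iii).

Now let $k<\dim X$ and $g=\max_{i\le k}(\xi_i+\alpha_i)$, with $\xi_i\in X^*$ and $\alpha_i\in\mathbb R$. The $k$ functionals $\varphi,\xi_2-\xi_1,\dots,\xi_k-\xi_1$ have a common zero $h$ of any prescribed norm $\delta$. Since $g$ is affine on $m+\mathbb Rh$,

$$g(m+h)+g(m-h)=2g(m)\le g(a)+g(b).$$

So Proposition 2.1(ii) fails.

(c) Here $H=u^\perp$. Condition (ii) is satisfied by $\|h(x)\|^2-\delta^2$, and also by

$$\|x-a\|-\sqrt{1+4\delta^2/d^2}\,\langle u,x-a\rangle.$$

For $g=c\|\cdot-z\|^2+\ell$ and $h\in H$ with $\|h\|=\delta\le d/2$, we have

$$g(m+h)+g(m-h)=2g(m)+2c\delta^2\le2g(m)+cd^2/2=g(a)+g(b).$$

So (ii) fails if $H\ne\{0\}$. ∎

Call $\mathcal G$ *dilation invariant* if $g\in\mathcal G$ and $c>0$ imply $g(c\,\cdot)\in\mathcal G$. All classes in Proposition 2.2 have this property. For a dilation invariant class, needles along $[ca,cb]$ yield needles along $[a,b]$.

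## 3. Stability on Bounded Domains

To produce minimizers, we shall assume the following.

**(V)** *$X$ is a Banach space, and either $X$ has the Radon–Nikodým property, or $g+c\|\cdot-z\|\in\mathcal G$ for all $g\in\mathcal G$, $c>0$ and $z\in X$.*

The first alternative covers all reflexive spaces, in particular all finite-dimensional ones. The second covers $\mathcal G_{\rm Lip}$ on every Banach space.

Let $C$ be a nonempty bounded closed convex subset of a Banach space. Let $F:C\to\mathbb R$ be lower semi-continuous and bounded from below, and let $\varepsilon>0$. Ekeland's principle [3] gives $z\in C$ at which $F+\varepsilon\|\cdot-z\|$ attains its minimum over $C$. If the space has the Radon–Nikodým property, Stegall's principle [9] (see also [5, Ch. 5]) gives $\xi\in X^*$ with $\|\xi\|<\varepsilon$ such that $F+\xi$ attains its minimum over $C$. Hence (V) has this consequence.

**(V′)** *For such $C$ and $F$, every bounded set $A\supseteq C$ and every $\eta>0$, there is a function $p$ with $\mathcal G+p\subseteq\mathcal G$ and $|p|\le\eta$ on $A$ such that $F+p$ attains its minimum over $C$.*

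Penalizing the distance to a segment and then applying a variational principle is a device familiar from nonsmooth mean value theorems [13]. We use it to find a point that is minimal on a ball of radius greater than γ, but is not a global minimizer.

**Proposition 3.1.** *Assume (V). Let $D$ be closed, and let $f:D\to\mathbb R$ be lower semi-continuous and bounded from below on bounded sets. Let $I\subseteq D$ be a compact segment, $a,b\in I$, and $\ell$ an affine function such that*

$$d=\|b-a\|>\gamma,\quad f\ge\ell\text{ on }I,\quad f=\ell\text{ on }\{a,b\},\quad f>\ell\text{ on }]a,b[.\tag{3.1}$$

*Put $r:=(d-\gamma)/4$, $s(x):=\varphi(x-a)$ and*

$$C:=\{x\in D:\operatorname{dist}(x,I)\le d,\ s(x)\le d-r\}.$$

*Suppose that for all $K,\rho,\eta>0$ there is $g\in\mathcal G$ with*

$$g(a)\le0,\quad g(b)\le0,\quad g\ge-\eta\text{ on }C,\quad g\ge K\text{ on }\{x\in C:\operatorname{dist}(x,I)\ge\rho\}.\tag{3.2}$$

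*Then $f$ is not $\mathcal G$-stable with respect to $(M_\gamma)$.*

*Proof.* Since $\mathcal G$ absorbs affine functions, we may assume $\ell=0$. The set $C$ is bounded, closed and convex, and it contains $a$.

The points of $I$ with $r\le s\le d-r$ form a compact subset of $]a,b[$. Hence $f\ge2\sigma$ there for some $\sigma>0$. Put $F:=f-(\sigma/d)s$, so that $F(a)=0$ and $F(b)=-\sigma$. On $I\cap C$ we have $F>-\sigma/4$ where $s\le r$, and $F\ge\sigma$ where $s\ge r$.

There is $\rho\in\,]0,r]$ such that every $x\in C$ with $\operatorname{dist}(x,I)<\rho$ satisfies

$$F(x)>-\sigma/2,\qquad\text{and}\qquad F(x)>\sigma/2\ \text{ if }s(x)\ge r.$$

Otherwise a sequence of counterexamples would have a subsequence converging to a point of $I\cap C$, contrary to lower semi-continuity.

Take $g$ from (3.2) with this $\rho$, with $K=\sigma-\inf_CF$ and with $\eta=\sigma/8$. By (V′), there is $p$ with $\mathcal G+p\subseteq\mathcal G$ and $|p|\le\sigma/8$ on $C\cup\{b\}$ such that $G:=F+g+p$ attains its minimum over $C$ at some $x^*$. By construction,

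$$G(a)\le\sigma/8,\qquad G(b)\le-7\sigma/8,\qquad G\ge-3\sigma/4\ \text{ on }C.$$

Moreover, $G(x)\ge\sigma/4$ for each $x\in C$ with $s(x)\ge r$ or $\operatorname{dist}(x,I)\ge\rho$. Since $G(x^*)\le G(a)$, it follows that $s(x^*)<r$ and $\operatorname{dist}(x^*,I)<r$.

As $\gamma+3r=d-r$, we obtain $D\cap B(x^*,\gamma+2r)\subseteq C$. Thus $x^*$ is a γ-minimizer of $G$ on $D$. It is not a global minimizer, because $G(b)<G(x^*)$. Finally, $G-f\in\mathcal G$. ∎

A needle controls the distance to a whole line. We therefore need (3.1) on a whole chord of $D$.

**Proposition 3.2.** *Let $D$ be bounded and closed. If $f:D\to\mathbb R$ is lower semi-continuous and not outer γ-convex, then there are a line $L$, points $a,b\in I:=D\cap L$ and an affine function $\ell$ satisfying (3.1).*

*Proof.* Take $x_0,x_1$ from (R2), and let $L$ be the line through them. Identify $L$ isometrically with $\mathbb R$ so that $x_0<x_1$, and let $z$ be their midpoint.

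The function $f$ is bounded from below on the compact segment $I$. Let $\ell$ be an affine function on $L$ supporting the greatest convex minorant of $f|_I$ at $z$. Then $\ell\le f$ on $I$, and no affine minorant of $f|_I$ is larger at $z$. By the choice of $x_0,x_1$, we have $f>\ell$ on $]x_0,x_1[$.

Consider the compact set $Z:=\{x\in I:f(x)\le\ell(x)\}$. Suppose it has no point $x\ge x_1$, and fix $w\in\,]x_0,z[$. Then $f-\ell$ has a positive minimum on $I\cap[w,\infty[$. For small $\varepsilon>0$, the function $\ell(x)+\varepsilon(x-w)$ is an affine minorant of $f|_I$ that is larger at $z$, a contradiction. Symmetrically, $Z$ has a point $x\le x_0$.

Let $a$ be the largest point of $Z$ with $a\le x_0$, and let $b$ be the smallest with $b\ge x_1$. Extend $\ell$ to $X$ by the Hahn–Banach theorem. Then (3.1) holds. ∎

For the opposite direction, we construct a function whose failure to be outer γ-convex can only be revealed by a needle. Assumption (V) is not needed here.

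**Proposition 3.3.** *Suppose that $\gamma<\|b-a\|<2\gamma$ and that $\mathcal G$ does not have needles along $[a,b]$. Then there are a bounded closed convex set $D$ and a bounded lower semi-continuous function $f:D\to\mathbb R$ that is $\mathcal G$-stable with respect to $(M_\gamma)$ but not outer γ-convex.*

*Proof.* By Proposition 2.1, there is $\delta>0$ with $\beta:=\gamma-2\delta-d/2>0$ such that

$$\text{no }g\in\mathcal G\text{ satisfies both }g(a)+g(b)<0\text{ and }g\ge0\text{ on }S_\delta.\tag{3.3}$$

Define

$$D:=\{x:|t(x)|\le d/2,\ \|h(x)\|\le\delta\},\qquad W:=\{x\in D:t(x)=0\},$$

$$f(x):=\begin{cases}0&\text{if }x\in S_\delta\cup\{a,b\},\\ 1&\text{if }x\in W\setminus S_\delta,\\ d/\beta&\text{otherwise.}\end{cases}$$

Since $d/\beta>1$, the lower level sets of $f$ are closed. Since $f>0$ on $]a,b[$, (R2) shows that $f$ is not outer γ-convex.

Suppose that $g\in\mathcal G$, that $x_0$ is a γ-minimizer of $f+g$, and that $(f+g)(x_1)<(f+g)(x_0)$ for some $x_1\in D$. Then $\|x_0-x_1\|>\gamma$, so

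$$|t(x_0)-t(x_1)|>\gamma-2\delta=d/2+\beta.$$

Consequently $t(x_0)$ and $t(x_1)$ have opposite signs, and both exceed $\beta$ in absolute value. Hence $x_\lambda\in W$ for some $\lambda$ with $\min\{\lambda,1-\lambda\}>\beta/d$. Every point of $W$ is within distance $d/2+2\delta<\gamma$ of $x_0$, so

$$f+g\ge(f+g)(x_0)\quad\text{on }W.\tag{3.4}$$

If one of $x_0,x_1$ is not in $\{a,b\}$, then $f$ takes the value $d/\beta$ there. This gives

$$f(x_\lambda)\le1\le(1-\lambda)f(x_0)+\lambda f(x_1).$$

By convexity of $g$, we get $(f+g)(x_\lambda)<(f+g)(x_0)$, contrary to (3.4).

Therefore $\{x_0,x_1\}=\{a,b\}$. Now $g(x_1)<g(x_0)$, and (3.4) gives $g\ge g(x_0)$ on $S_\delta$. The function $g-g(x_0)$ contradicts (3.3). ∎

We can now prove the main result.

**Theorem 3.4.** *For a disturbance class $\mathcal G$ satisfying (V), the following are equivalent.*

(i) *$\mathcal G$ has needles.*

(ii) *For every $\gamma>0$, every bounded closed convex set $D$ and every lower semi-continuous $f:D\to\mathbb R$ bounded from below, $f$ is outer γ-convex if and only if it is $\mathcal G$-stable with respect to $(M_\gamma)$.*

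(iii) *For every $\gamma>0$, every bounded closed convex set $D$ and every $f:D\to\mathbb R$ bounded from below, $\operatorname{lsc}f$ is outer γ-convex if and only if $f$ is $\mathcal G$-stable with respect to $(I_\gamma)$.*

*If $\mathcal G$ is dilation invariant, then (ii) or (iii) for a single $\gamma>0$ already implies (i).*

*Proof.* For each fixed γ, statements (ii) and (iii) are equivalent by (R3).

Assume (i). Outer γ-convex functions are $\mathcal G$-stable by (R1). Suppose that $f$ is as in (ii) but is not outer γ-convex, and take $L,I,a,b,\ell$ from Proposition 3.2. Let $K,\rho,\eta>0$. There is $\rho'>0$ such that

$$x\in D,\quad\operatorname{dist}(x,I)\ge\rho\quad\Longrightarrow\quad\operatorname{dist}(x,L)\ge\rho'.$$

Indeed, any sequence in $D$ whose distance to $L$ tends to zero has a subsequence converging to a point of $D\cap L=I$. Proposition 2.1(iii), with $A=D$ and with $(K+\eta)/\rho'$ in place of $K$, now gives (3.2). By Proposition 3.1, $f$ is not $\mathcal G$-stable. This proves (ii).

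Assume (ii), and let $a\ne b$. Proposition 3.3 with $\gamma=\frac23\|b-a\|$ shows that $\mathcal G$ has needles along $[a,b]$. If (ii) is known for only one γ, apply Proposition 3.3 to $[ca,cb]$, where $\gamma<c\|b-a\|<2\gamma$, and then use dilation invariance. ∎

Together with Proposition 2.2(b), the theorem gives the $n$-dimensional form of [8, Propositions 4.4 and 4.5].

**Corollary 3.5.** *Let $\dim X=n<\infty$ and let $D$ be compact. A lower semi-continuous $f:D\to\mathbb R$ is outer γ-convex if and only if it is $\mathcal P_n$-stable with respect to $(M_\gamma)$. If $f:D\to\mathbb R$ is only bounded from below, then $\operatorname{lsc}f$ is outer γ-convex if and only if $f$ is $\mathcal P_n$-stable with respect to $(I_\gamma)$.*

The theorem also shows that no $\mathcal P_k$ gives such a characterization on all bounded closed convex subsets of an infinite-dimensional space. (This direction uses only Proposition 3.3.) In a Hilbert space of dimension at least two, the disturbances $c\|\cdot-z\|+\ell$ give one, whereas the proximal disturbances $c\|\cdot-z\|^2+\ell$ do not.

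The number $n$ in Corollary 3.5 cannot be lowered by requiring smoothness or by choosing a special convex body as domain. The example is a variant of the familiar "Mexican hat" potential.

**Proposition 3.6.** *Let $2\le\dim X=n<\infty$, and let $D$ have nonempty interior and diameter greater than γ. There is $f\in C^\infty(X)$ whose restriction to $D$ is not outer γ-convex but is $\mathcal P_{n-1}$-stable with respect to $(M)$, and hence with respect to $(M_\gamma)$ and $(I_\gamma)$.*

*Proof.* Choose interior points $a,b$ of $D$ with $\|b-a\|>\gamma$, and a thin ellipsoid $E\subseteq D$ having $[a,b]$ as a diameter. After a translation, $E$ is the closed unit ball of a Euclidean norm $|\cdot|$. Put

$$f(x):=\begin{cases}\exp\big(-1/(1-|x|^2)\big)&\text{if }|x|<1,\\0&\text{otherwise.}\end{cases}$$

By (R2), $f$ is not outer γ-convex on $D$.

Let $g\in\mathcal P_{n-1}$. The linear parts of its pieces agree on a subspace $Y$ of dimension at least two. So there is a linear functional $\xi$ with $g(x+v)=g(x)+\xi(v)$ for all $x\in X$ and $v\in Y$.

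Let $x_0$ be a local minimizer of $f+g$ on $D$. If $|x_0|<1$, choose $v\in Y\setminus\{0\}$ orthogonal to $x_0$. For small $\varepsilon>0$, the mean of the values of $f+g$ at $x_0\pm\varepsilon v$ is less than its value at $x_0$, which is impossible. Thus $|x_0|\ge1$ and $f(x_0)=0$.

Suppose $x_0$ is not a global minimizer. Since $f\ge0$, some $x_1\in D$ satisfies $g(x_1)<g(x_0)$. Hence $g(x_\lambda)<g(x_0)$ for $0<\lambda\le1$.

Choose $e\in Y$ with $|e|=1$ and $\xi(e)=0$. If $|x_\lambda|\ge1$, put $y_\lambda:=x_\lambda$. Otherwise put $y_\lambda:=x_\lambda+\tau e$, where $\tau$ is chosen so that $|y_\lambda|=1$ and $\tau\langle x_\lambda,e\rangle\ge0$. In that case $\tau^2\le1-|x_\lambda|^2$. It follows that $y_\lambda\in D$, that $y_\lambda\to x_0$ as $\lambda\to0$, and that

$$(f+g)(y_\lambda)=g(x_\lambda)<(f+g)(x_0).$$

This contradicts local minimality. ∎

Letting γ tend to zero extends the convexity criterion of [7].

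**Corollary 3.7.** *Let $\mathcal G$ have needles and satisfy (V). Let $D$ be bounded and closed, and let $f:D\to\mathbb R$ be lower semi-continuous and bounded from below. Then $f$ is convex if and only if it is $\mathcal G$-stable with respect to $(M)$.*

*Proof.* Only the "if" part needs proof. Property $(M)$ implies $(M_\gamma)$, so $f$ is outer γ-convex for every $\gamma>0$. On each segment, Jensen's inequality therefore holds for a dense set of parameters. By lower semi-continuity, it holds for all of them. ∎

## 4. Stability on Closed Domains

We now drop all boundedness assumptions. Phu and An observed that a function unbounded from below can be absolutely stable although its hull is not outer γ-convex [8, end of Sec. 4]. Their example belongs to case (b) below. For the following two classes of disturbances, there are no other exceptions.

**Theorem 4.1.** *Let $X$ be a Banach space, let $D$ be closed and convex, and let $f:D\to\mathbb R$ be arbitrary. Let $\mathcal G=\mathcal G_{\rm Lip}$, or let $\dim X=n<\infty$ and $\mathcal G=\mathcal P_{n+1}$. Then $f$ is $\mathcal G$-stable with respect to $(I_\gamma)$ if and only if one of the following holds.*

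(a) *$f$ is bounded from below on bounded sets, and $\operatorname{lsc}f$ is outer γ-convex.*

(b) *$f$ is unbounded from below on $D\cap B(x,\gamma+\varepsilon)$ for all $x\in D$ and all $\varepsilon>0$.*

*Proof.* In both cases (V) holds and all members of $\mathcal G$ are Lipschitz. Write $\bar f:=\operatorname{lsc}f$.

Condition (a) implies stability by (R1) and (R3). If (b) holds for $f$, it also holds for each $f+g$ with $g\in\mathcal G$. The hull of $f+g$ then equals $-\infty$ at every γ-infimizer, so every γ-infimizer is global.

Conversely, let $f$ be stable and suppose that (b) fails. Then $f$ is bounded from below on $D\cap B(z,\gamma+3\varepsilon)$ for some $z\in D$ and $\varepsilon>0$. Hence $\bar f$ is finite and bounded from below on $C_0:=D\cap\bar B(z,\gamma+2\varepsilon)$.

There is $q\in\mathcal G$ with $q(z)=0$ and $q\ge\|\cdot-z\|$. For $\mathcal P_{n+1}$, use the construction of (2.3) with $X$ in place of $H$. Choose $K$ with

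$$K\varepsilon>\bar f(z)-\inf_{C_0}\bar f+2.$$

By (V′), there is $p$ with $|p|\le1$ on $C_0$ such that $g:=Kq+p\in\mathcal G$ and $\bar f+g$ attains its minimum over $C_0$ at some $x^*$. Comparison with $z$ gives $\|x^*-z\|<\varepsilon$. Thus $D\cap B(x^*,\gamma+\varepsilon)\subseteq C_0$, and $x^*$ is a γ-minimizer of $\bar f+g$. By stability and (R3), it is a global minimizer. Consequently $\bar f$ and $f$ are bounded from below on bounded sets.

Suppose that $\bar f$ is not outer γ-convex. Let $a,b$ be the two points given by (R2), let $I:=[a,b]$, and let $\ell$ be an affine function agreeing with $\bar f$ at $a$ and $b$. Then (3.1) holds for $\bar f$.

For $\mathcal G_{\rm Lip}$, condition (3.2) is satisfied by $(K/\rho)\operatorname{dist}(\cdot,I)$. For $\mathcal P_{n+1}$, take the functionals in (2.3) and put

$$q_1(x):=\max\{\psi_1(h(x)),\dots,\psi_n(h(x)),-s(x)\}.$$

Then $q_1\ge0$ and $q_1(a)=q_1(b)=0$. If $s(x)\le d$, then

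$$\operatorname{dist}(x,I)\le\|h(x)\|+\max\{0,-s(x)\}\le2q_1(x).$$

So $(2K/\rho)q_1$ satisfies (3.2). In either case, Proposition 3.1 and (R3) contradict the stability of $f$. Hence (a) holds. ∎

In finite dimensions, a lower semi-continuous real function on a closed set is bounded from below on bounded sets. This gives the following.

**Corollary 4.2.** *Let $\dim X=n<\infty$ and let $D$ be closed. A lower semi-continuous $f:D\to\mathbb R$ is outer γ-convex if and only if it is $\mathcal P_{n+1}$-stable with respect to $(M_\gamma)$.*

Here $n+1$ cannot be replaced by $n$. Take $D=X$ and $f(x)=-|x|^2$ for a Euclidean norm $|\cdot|$. Each $g\in\mathcal P_n$ is affine along all lines of some direction, so $f+g$ has no local minimizer. Thus $f$ is $\mathcal P_n$-stable, but it is not outer γ-convex.

Ekeland's principle is known to characterize complete metric spaces [10]. The next result is in the same spirit.

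**Proposition 4.3.** *Fix $\gamma>0$. A normed space $X$ is complete if and only if every bounded continuous $f:X\to\mathbb R$ that is $\mathcal G_{\rm Lip}$-stable with respect to $(M_\gamma)$ is outer γ-convex.*

*Proof.* Theorem 4.1 gives the "only if" part. Suppose that $X$ is incomplete, with completion $\hat X$. The set $Y:=\hat X\setminus X$ contains a translate of $X$, so it is dense in $\hat X$.

By Zorn's lemma, choose $N_1\subseteq N_2\subseteq\dots\subseteq Y$ so that $N_k$ is a maximal subset of $Y$ whose distinct points are at least $16^{-k}$ apart. Each $N_k$ is closed in $\hat X$. Thus $\rho_k:=\operatorname{dist}(\cdot,N_k)$ is positive on $X$, and by maximality and density it is at most $16^{-k}$ on $\hat X$. The function

$$f_0:=\sum_{k\ge1}4^k\rho_k$$

is continuous on $\hat X$, with values in $[0,1/3]$.

Given $x\in X$ and $k\ge1$, choose $y\in N_k$ with $\|y-x\|\le\frac32\rho_k(x)$. Since $\rho_j(y)=0$ for $j\ge k$,

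$$f_0(y)-f_0(x)\le\sum_{j<k}4^j\|y-x\|-4^k\rho_k(x)\le-\frac{4^k}{3}\|y-x\|.$$

By continuity and the density of $X$, there is $y_k\in X$ with

$$\|y_k-x\|<2\cdot16^{-k},\qquad f_0(y_k)-f_0(x)<-4^{k-1}\|y_k-x\|.$$

Hence no sum of $f_0$ and a Lipschitz function has a local minimizer on $X$.

Take $a,b\in X$ with $\|b-a\|=4\gamma$, and define on $X$

$$f:=f_0+\min\{1,\operatorname{dist}(\cdot,\{a,b\})/\gamma\}.$$

This function is bounded, continuous and $\mathcal G_{\rm Lip}$-stable with respect to $(M_\gamma)$. It is at most $1/3$ at $a$ and $b$, and at least $1$ on the middle half of $[a,b]$, which has length $2\gamma$. So it is not outer γ-convex. ∎

## 5. Concluding Remarks

Assumption (V) in Theorem 3.4 cannot be weakened to completeness alone. Let $X=c_0$, with unit vectors $e_i$. Let $\mathcal G$ consist of the continuous convex functions $g$ with the following property: for each $x$ there is $\tau>0$ such that $g$ is affine on $[x-\tau e_i,x+\tau e_i]$ for all large $i$. This is a disturbance class.

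Given $a\ne b$, we can choose $\varphi$ to be a coordinate functional, up to sign. The function

$$g(x):=\max\{\|h(x)\|,\delta/2\}-\delta$$

belongs to $\mathcal G$, with $\tau=\delta/4$, and satisfies Proposition 2.1(ii). So $\mathcal G$ has needles.

Now consider $f(x):=-\sum_i2^{-i}x_i^2$ on $D=\bar B(0,\gamma)$. It is bounded, continuous and strictly concave, so it is not outer γ-convex. For $g\in\mathcal G$ and $x\in D$, choose $i$ large and $\tau>0$ small. The points $x\pm\tau e_i$ then lie in $D$, and the mean of the values of $f+g$ at these points is less than $(f+g)(x)$. Thus $f+g$ has no local minimizer, and $f$ is $\mathcal G$-stable with respect to $(M_\gamma)$.

We do not know whether such a class exists in every Banach space without the Radon–Nikodým property. We also leave open an intrinsic description, in dimension at least two, of the functions that are stable under linear disturbances alone. By Proposition 3.6, they form a strictly larger class than the outer γ-convex functions, even among smooth functions.
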